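\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\dist}{\mathrm{dist}}

\title{Explainable Hierarchical $k$-Means and $k$-Medians Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every data set has a hierarchical clustering that approximates the optimal $k$-means or $k$-medians cost for all $k$ at once. For each fixed $k$, it also has an approximately optimal clustering that is explained by a few features. Dasgupta, Frost, Moshkovitz, and Rashtchian asked for hierarchical clustering methods that use few features. We show that with $O(k)$ clusters at level $k$, no approximation factor depending only on $k$ is possible, and we determine how many clusters are needed. First, suppose that level $k$ may use $O(k^a)$ features and $O(k^b)$ clusters. We give a constant-factor approximation when $1/a+1/b<1$, and we rule out every approximation factor when $1/a+1/b>1$, whatever form the explanations take. Second, suppose that the levels must be prunings of one threshold tree. Then $k^{4-o(1)}$ leaves at level $k$ are necessary and sufficient, and we identify the $o(1)$ term. The same holds for classification trees. Third, in dimension $d$ we construct one threshold tree whose level $k$ has $k\cdot 2^{O(\sqrt{\log k\log 2d})}$ leaves and is a $\mathrm{polylog}(k)$ approximation. This is optimal up to the constant in the exponent for $d^{18}\le k\le 2^d$. All of our algorithms run in polynomial time.
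\end{abstract}

\section{Introduction}

A user who clusters a data set often wants two things besides low cost. One is a short reason for each assignment, stated in terms of the original features. The other is the freedom to choose the number of clusters afterwards, by moving between coarse and fine views that are consistent with each other.

Each of these is well understood separately. Dasgupta, Frost, Moshkovitz, and Rashtchian~\cite{DFMR} proposed explaining $k$ clusters by a \emph{threshold tree} with $k$ leaves, in which each internal node compares one feature with a threshold. They proved that the resulting loss in $k$-means or $k$-medians cost is bounded by a function of $k$ alone. Hierarchical clustering provides the second property. Following Dasgupta and Long~\cite{DL}, one asks for nested clusterings whose $k$th level is close to the optimal $k$-clustering for every $k$. A constant factor is achievable for both objectives~\cite{Plaxton,LNRW}.

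It is natural to expect both together, since a threshold tree already is a hierarchy. Practical methods rely on this when they grow one tree and then stop or prune at the desired size~\cite{CART,Chavent}. The paper~\cite{DFMR} closes by proposing hierarchical clustering with few features as a direction for future work. The approximation guarantees proved since then, however, are for a value of $k$ given in advance.

We show that the two requirements conflict. A coarse clustering that inspects few features must cut through groups that can only be recognized from the other features, and no refinement can put those groups back together. The damage cannot be absorbed into an approximation factor. It has to be paid for with additional clusters, and we determine how many.

\subsection{Our contributions}

Table~\ref{tab} summarizes the results, which hold for both objectives. Each lower bound holds against \emph{every} approximation factor $\alpha(k)$, however fast it grows.

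\paragraph{Basic limitations.}
There is no approximately optimal hierarchy with $O(k)$ clusters at level $k$ in which the number of features needed to explain an assignment is bounded by a function of $k$. This assumes nothing about the form of the explanation, and each point may use its own features.

\paragraph{Features versus clusters.}
With $O(k^a)$ features and $O(k^b)$ clusters at level $k$, there is a sharp threshold at $1/a+1/b=1$. On one side we obtain a constant factor (Theorem~\ref{thm:feat-up}), and on the other no factor is possible (Theorem~\ref{thm:feat-low}). For example, $O(k^{1+\epsilon})$ clusters can be had with $k^{O(1/\epsilon)}$ features, independently of the dimension and the input size, and $k^{\Omega(1/\epsilon)}$ features are necessary.

\paragraph{One tree for all $k$.}
The prunings of a single threshold tree can match the best $k$-leaf tree for every $k$ by using $k^4$ leaves (Theorem~\ref{thm:four-up}). The construction is simple, and the main point is that it is optimal, including the second-order term of the exponent (Theorem~\ref{thm:four-low}). The lower bound covers every method that grows or prunes a tree without knowing $k$, regardless of its splitting rule or running time. It also applies to supervised classification.

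\paragraph{Near-linear trees in moderate dimension.}
The fourth power requires high dimension. We give an algorithm with a $\mathrm{polylog}(k)$ approximation factor whose level $k$ has $k^{1+o(1)}$ leaves whenever $d=k^{o(1)}$ (Theorem~\ref{thm:dim-up}), and we prove a matching lower bound on the number of leaves (Theorem~\ref{thm:dim-low}).

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\toprule
Form of level $k$ & Clusters necessary and sufficient & Approximation achieved\\
\midrule
Unrestricted~\cite{Plaxton,LNRW} & $k$ & $O(1)$\\
Any rule on $O(k^a)$ features, $a>1$ & $k^{a/(a-1)\pm\epsilon}$ & $O(1)$\\
Pruning of one tree, any dimension & $k^{4-(1\pm o(1))/(\log\log k)^2}$ & that of a $k$-leaf tree\\
Pruning of one tree in $\R^d$, $d^{18}\le k\le 2^d$ & $k\cdot 2^{\Theta(\sqrt{\log k\log d})}$ & $\mathrm{polylog}(k)$\\
\bottomrule
\end{tabular}
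\caption{Worst-case size of level $k$ of an approximately optimal hierarchy. The last three rows are new.}
\label{tab}
\end{table}

\subsection{Related work}

For a single $k$, the bounds of~\cite{DFMR} were improved in~\cite{LM,MS21,GJPS,EMN,CH}. Trees with $k$ leaves achieve $O(\log k)$ for $k$-medians, which is tight, and $O(k\log\log k)$ for $k$-means~\cite{GPSY}. Frost et al.~\cite{ExKMC} proposed adding leaves while keeping $k$ fixed. Makarychev and Shan~\cite{MS22} obtained an expected $k$-means cost of $O(\delta^{-1}\log^2k\log\log k)$ times the optimum with $(1+\delta)k$ leaves in expectation. Without the tree structure, $\widetilde O(k)$ features suffice for a constant factor~\cite{BDM,CEMMP,HNSVW}. The price of requiring a hierarchy, with no constraint on explanations, is studied in~\cite{DL,Plaxton,LNRW,AR}. We know of no earlier level-by-level guarantee for explainable hierarchies. The closest lower bound is the example in~\cite{DFMR} that defeats the ID3 splitting rule.

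We use several ideas from elsewhere. Our hard instances grow out of the two motivating examples of~\cite{DFMR}. Section~\ref{sec:feat} uses the bunches of Thorup and Zwick~\cite{TZ}. The number four is the optimal deterministic ratio for online bidding, which Chrobak et al.~\cite{CKNY} connected to nested sets of medians. There it multiplies the number of centers, while here it appears in the exponent. Section~\ref{sec:dim} combines the overlapping cuts of Indyk's $\ell_\infty$ nearest neighbor structure~\cite{Indyk}, a step like the shrinking operation of Arya et al.~\cite{AMNSW}, and Andoni's exponential rescaling~\cite{Andoni}.

\section{Preliminaries}

A data set $\cX$ is a multiset of $n$ points in $\R^d$. We set $p=1$ for $k$-medians and $p=2$ for $k$-means, and $\log$ is base two. For a partition $P$ of $\R^d$ into $|P|$ clusters, let
\[
\cost(P)=\sum_{C\in P}\ \min_{z\in\R^d}\sum_{x\in\cX\cap C}\|x-z\|_p^p,
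\qquad \opt_k=\min_{|P|\le k}\cost(P).
\]
Refining a partition never increases its cost. By \emph{$K$ reference centers} we mean at most $K$ points such that assigning each data point to the nearest one costs $O(\opt_K)$. They can be found in polynomial time (see, e.g.,~\cite{Plaxton}).

\subsection{Explainable hierarchies}

A \emph{hierarchy} is a sequence $P_1,P_2,\ldots$ of finite partitions, each refining the previous one. It is \emph{$\alpha$-competitive} if $\cost(P_k)\le\alpha(k)\,\opt_k$ for all $k$. Since $\opt_n=0$, an algorithm only has to build the levels $k\le n$. We use the following notions of explainability.
\begin{itemize}
\item A partition has \emph{explanations of length $s$} if each point $x$ has a set of at most $s$ features such that every point agreeing with $x$ on them is in the cluster of $x$. It \emph{reads $s$ features} if one set works for all $x$.
\item In a \emph{box hierarchy}, every cluster is a product of intervals. In a \emph{tree hierarchy}, the clusters of $P_k$ are the leaves of a threshold tree, and each tree is obtained from the previous one by splitting leaves.
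\end{itemize}
In each pair, our algorithms achieve the second, stronger notion, and our lower bounds hold for the first. The \emph{overlay} of two threshold trees attaches a copy of the second to each leaf of the first. It refines both, and the numbers of leaves multiply.

The lower bounds use only the restrictions of the partitions to $\cX$. They also apply to random hierarchies of the stated sizes with $\E\,\cost(P_k)\le\alpha(k)\opt_k$, because by Markov's inequality some outcome is $2k^2\alpha(k)$-competitive.

\section{Motivating Examples}

We describe both examples for $k$-medians, with $v$ a large number.

\paragraph{No tree is good for both two and three clusters.}
This is a version of the ID3 example in~\cite{DFMR}. Take $v^2$ copies of each of $(0,0)$ and $(1,0)$, and one copy of each of $(0,v)$ and $(1,v)$. Then $\opt_2\le 2v$ and $\opt_3\le1$. A first cut that keeps the two heavy points together costs at least $v^2$. A first cut that separates them also separates the two far points. After one more cut, some far point still shares a leaf with a heavy point, at cost at least $v$. So one of the two levels loses a factor of $v/2$.

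\paragraph{Richer rules do not help.}
In the plane, one could recognize the far pair and keep it together. To prevent this, hide a far pair in every direction, as in the basis vector example of~\cite{DFMR}. Take $v^2$ copies of $0$ and of $e^1$, and the pairs $\{ve^i,\ e^1+ve^i\}$ for $2\le i\le d$. As $v\to\infty$, a good clustering with $d+1$ clusters must keep each pair together, and then so must every coarser level. A good clustering with two clusters must separate $0$ from $e^1$. Hence, for each $i\ge2$, changing feature $i$ moves one of the two heavy points out of its cluster. One of them needs an explanation of length $(d-1)/2$, although there are only two clusters.

\section{Hierarchies That Read Few Features}\label{sec:feat}

\subsection{Our algorithm}

We compute independent flat clusterings $f_0,f_1,\ldots$ of increasing size, each reading few features. Their common refinements form a hierarchy, but with too many clusters. We therefore replace the center $f_j(x)$ by a nearby \emph{hub} that has a short description given any one of $f_j(x),\ldots,f_{j+w-1}(x)$. Looking ahead by $w$ steps costs features. In exchange, only every $w$th flat clustering contributes much to the number of clusters.

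Both ingredients are essentially known, and we prove them in Appendix~\ref{app:tools}.

\begin{lemma}[Feature selection]\label{lem:select}
For every $K\ge2$ there are a set $U$ of at most $K$ points and a map $f:\R^d\to U$ that depends on $O(K\log K)$ features and satisfies $\sum_{x\in\cX}\|x-f(x)\|_p^p=O(\opt_K)$.
\end{lemma}

\begin{lemma}[Common hubs]\label{lem:hub}
Fix an integer $t\ge1$. In every $N$-point metric space $V$ there are lists $B(v)\subseteq V$ of size $O_t(N^{1/t}\log 2N)$ such that every nonempty $S\subseteq V$ has a hub $z\in\bigcap_{v\in S}B(v)$ with $\dist(z,S)\le(t-1)\diam(S)$.
\end{lemma}

The algorithm has a real parameter $\lambda>1$ and integer parameters $w,t\ge1$.
\begin{enumerate}
\item For $j\ge0$, let $K_j=\lceil2^{\lambda^j}\rceil$, and obtain $f_j:\R^d\to U_j$ from Lemma~\ref{lem:select} with $K=K_j$.
\item Apply Lemma~\ref{lem:hub} to $U_j\cup\dots\cup U_{j+w-1}$ under the $\ell_p$ distance, obtaining lists $B_j(\cdot)$. Let $z_j(x)$ be a hub of $S_j(x)=\{f_j(x),\ldots,f_{j+w-1}(x)\}$, chosen as a function of this set.
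\item Let $Q_i$ partition $\R^d$ by the value of $(z_0(x),\ldots,z_i(x))$. Output $P_k=Q_i$ for the least $i$ with $K_i\ge k$.
\end{enumerate}

\subsection{Approximation guarantee}

\begin{theorem}\label{thm:feat-up}
Let $a,b>1$ satisfy $1/a+1/b<1$. Every data set has an $O(1)$-competitive hierarchy in which $P_k$ reads $O(k^a)$ features and has $O(k^b)$ clusters. The constants depend only on $a$ and $b$, and the hierarchy can be found in randomized polynomial time.
\end{theorem}

\begin{proof}
Since $a/(a-1)<b$, there is $a'\in(1,a)$ with $a'/(a'-1)<b$. Put $\lambda=(a')^{1/w}$, and choose first $w$ and then $t$ so large that
\begin{equation}\label{eq:param}
\lambda\Big(\frac{a'}{a'-1}+\frac{a'}{t(\lambda-1)}\Big)<b .
\end{equation}
The partitions are nested by construction. Let $P_k=Q_i$. For the two size bounds we may assume $i\ge1$, so that $\lambda^{i-1}<\log k$ and $i=O(\log\log k)$.

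\emph{Features.} The partition $Q_i$ is determined by $f_0,\ldots,f_{i+w-1}$, and $K_{i+w-1}\le2k^{a'}$. It therefore reads $O((i+w)k^{a'}\log k)=O(k^a)$ features.

\emph{Clusters.} We describe the cluster of $x$ as follows. First record the centers $f_i(x),f_{i-w}(x),f_{i-2w}(x),\ldots$ with nonnegative index. The logarithm of the number of choices is at most
\[
\sum_{r\ge0}\lambda^{i-rw}+O(i)=\lambda^i\frac{a'}{a'-1}+O(i).
\]
For each $j\le i$, one of the indices $j,\ldots,j+w-1$ has been recorded. Its center $u$ belongs to $S_j(x)$, so $z_j(x)\in B_j(u)$. Record the position of $z_j(x)$ in this list. The logarithm of the list size is at most $a'\lambda^{j-1}/t+O(j+1)$, and the sum of these over $j\le i$ is at most $a'\lambda^i/(t(\lambda-1))+O(i^2)$. The records determine $(z_0(x),\ldots,z_i(x))$. As the inequality in~\eqref{eq:param} is strict, $\log|Q_i|\le b\log k+O(1)$.

\emph{Cost.} Let $r(x)=\max_{i\le j<i+w}\|x-f_j(x)\|_p$. Then $\diam(S_i(x))\le2r(x)$, so $\|x-z_i(x)\|_p\le2t\,r(x)$. The hub $z_i(x)$ is constant on each cluster and can serve as its center. Thus
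\[
\cost(Q_i)\le(2t)^p\sum_{j=i}^{i+w-1}\sum_{x\in\cX}\|x-f_j(x)\|_p^p=O(\opt_{K_i})=O(\opt_k).\qedhere
\]
\end{proof}

The proof treats the maps $f_j$ as black boxes. Given threshold trees $T_1,T_2,\ldots$ with $T_k$ having at most $k$ leaves, we may instead let $f_j$ be the cheapest of $T_1,\ldots,T_{K_j}$, with its leaves labeled by their centers. Level $k$ is then a function of $O(\log\log k)$ threshold trees with $O(k^a)$ leaves in total, and it costs $O(\cost(T_k))$.

\subsection{Lower bound}

\begin{theorem}\label{thm:feat-low}
Fix any function $\alpha$ and any constant $C\ge1$.
\begin{enumerate}
\item Let $a,b\ge1$ satisfy $1/a+1/b>1$. Some data set has no $\alpha$-competitive hierarchy in which every $P_k$ has explanations of length $Ck^a$ and at most $Ck^b$ clusters.
\item Let $F$ be any function. Some data set has no $\alpha$-competitive hierarchy in which every $P_k$ has explanations of length $F(k)$ and at most $Ck$ clusters.
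\end{enumerate}
\end{theorem}

The data set iterates the second motivating example. At each stage, distant copies of everything built so far are placed in more directions than the current explanations can mention. Most copies inherit the existing clusters, so the counts multiply to about $k\cdot k^{1/a}\cdot k^{1/a^2}\cdots=k^{a/(a-1)}$. The proof is in Appendix~\ref{app:feat}.

\section{One Threshold Tree in Arbitrary Dimension}\label{sec:four}

\subsection{Our algorithm}

Let $T_1,T_2,\ldots$ be any threshold trees, where $T_k$ has at most $k$ leaves. Put $S_q=2^q\sqrt q$ and $b_q=S_q-S_{q-1}$. Let $T^*_q$ be the cheapest $T_k$ with $k\le2^{b_q}$. The partition $P_1$ is trivial. For $k\ge2$, take the least $q\ge1$ with $k\le2^{b_q}$, and let $P_k$ be the overlay of $T^*_1,\ldots,T^*_q$.

\subsection{Approximation guarantee}

\begin{theorem}\label{thm:four-up}
This tree hierarchy satisfies $\cost(P_k)\le\cost(T_k)$ and $|P_k|\le k^4$ for all $k$. As $k\to\infty$,
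\[
|P_k|\le k^{4-(1-o(1))/(\log\log k)^2}.
\]
\end{theorem}

\begin{proof}
The partition $P_k$ refines $T^*_q$, which costs at most $\cost(T_k)$, and $|P_k|\le2^{S_q}$. If $q=1$ then $2^{S_q}=4\le k^4$. Otherwise $b_{q-1}<\log k\le b_q$, and
\[
4b_{q-1}-S_q=2^q\big(2\sqrt{q-1}-\sqrt q-\sqrt{q-2}\big).
\]
This is nonnegative by concavity, so $S_q\le4\log k$. For large $q$ it equals $(1+o(1))2^{q-2}q^{-3/2}=(1+o(1))b_{q-1}/q^2$. Finally, $\log\log k=(1+o(1))q$.
\end{proof}

With the trees of~\cite{GPSY}, the hierarchy is computed in randomized polynomial time. It is $O(\log k)$-competitive for $k$-medians and $O(k\log\log k)$-competitive for $k$-means.

\subsection{Lower bound}

Overlaying trees looks wasteful, since each leaf could be refined in its own way and on its own schedule. In the worst case this freedom is of no use.

\begin{theorem}\label{thm:four-low}
Let $c>1$, let $L$ be a function with $L(k)\le k^{4-c/(\log\log k)^2}$ for all large $k$, and let $\alpha$ be any function. Some data set has no $\alpha$-competitive box hierarchy with $|P_k|\le L(k)$ for all $k$.
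\end{theorem}

The proof, in Appendix~\ref{app:four}, extracts a strategy for online bidding from an arbitrary box hierarchy. A box can protect itself until level $K$ only by splitting into about $K$ pieces. We show that many of these pieces must split again when level $K$ is passed. The numbers of pieces multiply, so their logarithms add up like bids.

Appendix~\ref{app:ext} gives three extensions. The lower bound holds with the best $k$-leaf threshold tree in place of $\opt_k$. It holds for training error in binary classification. And with $O(k^{4-\epsilon})$ leaves the loss is $n^{\Omega_\epsilon(1)}$, on data with polynomially bounded integer coordinates.

\section{One Threshold Tree in Dimension $d$}\label{sec:dim}

\subsection{Our algorithm}

In an overlay, every new center is inserted into every old leaf. To avoid this, we let each leaf keep a list of the future centers that may still matter to it, and we choose cuts that keep the lists short. The following lemma carries out one phase. Throughout this section, $|\cdot|$ applied to a vector is the $\ell_\infty$ norm.

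\begin{lemma}\label{lem:phase}
Let $V$ be a set of $K\ge1$ points in $\R^d$, and let $Y$ be a finite family of points with positive weights $\mu$. In polynomial time one can find a threshold tree with at most $12dK$ leaves, with a label $z_\ell\in V$ and a list $Y_\ell\subseteq Y$ at each leaf $\ell$, such that
\begin{enumerate}
\item $\sum_\ell\mu(Y_\ell)\le28d\,\mu(Y)$, and
\item $|x-z_\ell|\le\beta|x-y|$ for all $x\in\ell$ and all $y\in V\cup(Y\setminus Y_\ell)$, where $\beta=O(\log^2 2K)$.
\end{enumerate}
\end{lemma}

Put $G=56d$ and $K_j=G^{j^2}$. The index $j\ge1$ runs until $K_j\ge n$.
\begin{enumerate}
\item Compute a set $U_j$ of $K_j$ reference centers for each $j$. Regard these sets as disjoint, and give each member of $U_j$ weight $2^{-j}/K_j$.
\item Draw independent rate-one exponential variables $E_1,\ldots,E_d$, and divide feature $i$ by $E_i^{1/p}$. This maps threshold trees to threshold trees. From now on $|\cdot|$ is measured after the rescaling, and $\|\cdot\|_p$ before it.
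\item Let $T_0$ be a single leaf with list $\bigcup_jU_j$. To obtain $T_j$, replace each leaf $C$ of $T_{j-1}$ by the tree of Lemma~\ref{lem:phase}. Here $V$ consists of $Y_C\cap U_j$ and the labels of the leaves of $T_1,\ldots,T_{j-1}$ that contain $C$, and $Y=Y_C\setminus U_j$.
\end{enumerate}
These trees serve the levels $k>d$. For smaller $k$ we use Section~\ref{sec:four}.

\subsection{Approximation guarantee}

\begin{theorem}\label{thm:dim-up}
Every data set in $\R^d$ has an $O(\log^{4p+2}2k)$-competitive tree hierarchy with
\[
|P_k|\le k\cdot2^{O(\sqrt{\log k\,\log 2d})}.
\]
The constants are absolute, and the hierarchy can be found in randomized polynomial time.
\end{theorem}

\subsubsection{Proof of Theorem~\ref{thm:dim-up}}

Let $c_j(x)$ be the member of $U_j$ nearest to $x$ in $\ell_p$.

\begin{claim}\label{clm:scale}
With probability at least $1/2$, the following hold for every $j$.
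\begin{enumerate}
\item $\|y-z\|_p^p\le3\ln K_j\cdot|y-z|^p$ for all $y,z\in U_1\cup\dots\cup U_j$.
\item $\sum_{x\in\cX}|x-c_j(x)|^p=O(\log K_j)\cdot\opt_{K_j}$.
\end{enumerate}
\end{claim}

\begin{proof}
For $v\ne0$, the quantity $|v|^{-p}=\min_iE_i/|v_i|^p$ is exponential with rate $\|v\|_p^p$. So each of the at most $4K_j^2$ pairs violates the first statement with probability at most $K_j^{-3}$. The sum over all $j$ is less than $1/8$.

The event $\mathcal E$ that $E_i\ge1/(8d)$ for all $i$ has probability at least $7/8$. Bounding a maximum by a sum gives $\E[\mathbf 1_{\mathcal E}|v|^p]\le(1+\ln8d)\|v\|_p^p$. Apply Markov's inequality to the $j$th sum with failure probability $1/(8j^2)$. These probabilities add up to less than $1/4$, and $j^2(1+\ln 8d)=O(\log K_j)$.
\end{proof}

Fix an outcome satisfying the claim. Let $k>d$, and let $j$ be least with $K_j\ge k$. Then $K_{j-1}<k$, where $K_0=1$. Hence $j-1\le\sqrt{\log k/\log G}$ and $\log K_j=O(\log k)$.

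\paragraph{The number of leaves.}
Let $N_i$ be the number of leaves of $T_i$. We show by induction that $N_i\le G^iK_i$. The lists of $T_{i-1}$ have total weight at most $(28d)^{i-1}$. They therefore contain at most $(28d)^{i-1}2^iK_i=2G^{i-1}K_i$ occurrences of members of $U_i$. Since $(i-1)K_{i-1}\le K_i$,
\[
N_i\le12d\big((i-1)N_{i-1}+2G^{i-1}K_i\big)\le36d\,G^{i-1}K_i\le G^iK_i .
\]
In particular $N_j\le K_{j-1}G^{3j-1}\le k\,G^2\,2^{3\sqrt{\log k\log G}}$.

\paragraph{The cost.}
In the first $j$ phases $V$ has at most $2K_j$ points, so one value $\beta=O(\log^2k)$ works for all of them. Fix $x\in\cX$, let $y=c_j(x)$, and let $z_i$ be the label of the leaf of $x$ in $T_i$. If $y$ is listed at the leaf of $x$ in $T_{j-1}$, then $y\in V$ in phase $j$, and $|x-z_j|\le\beta|x-y|$. Otherwise $y$ left the list in some phase $i<j$, so $|x-z_i|\le\beta|x-y|$. Since $z_i\in V$ in phase $j$, in both cases $|x-z_j|\le\beta^2|x-y|$. Thus $|y-z_j|\le(1+\beta^2)|x-y|$, and Claim~\ref{clm:scale} gives
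\[
\|x-z_j\|_p^p\le2\|x-y\|_p^p+O(\beta^{2p}\log k)\,|x-y|^p .
\]
Summing over $x$ and using the second part of the claim, $\cost(T_j)=O(\log^{4p+2}k)\,\opt_k$.

\paragraph{Assembling the levels.}
By the results of~\cite{GPSY,MS22} quoted in the introduction and Markov's inequality, for each $k\ge2$ we can find a tree with at most $4k$ leaves and cost $O(\log^3k)\,\opt_k$. Apply Theorem~\ref{thm:four-up} with this tree in position $4k$ and trivial trees elsewhere. Let $P_1$ be trivial, and for $2\le k\le d$ let $P_k$ be level $4k$ of that hierarchy. It has $k^{O(1)}$ leaves, which is within the claimed bound because $k\le d$. For $k>d$, let $P_k$ be the overlay of $P_d$ and the tree $T_j$ above. Because $k>d$, the factor $|P_d|\,G^2=(2d)^{O(1)}$ is also within the bound. These levels form a tree hierarchy. \qed

\subsubsection{Proof of Lemma~\ref{lem:phase}}

For $K=1$ a single leaf with list $Y$ suffices, so let $K\ge2$. Regard $V$ and $Y$ as disjoint. Give each point of $V$ weight one, and scale the weights of $Y$ so that $\mu(Y)=K$ unless $Y$ is empty. Put
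\[
\rho=1/\log K,\qquad s=\lceil\log K\cdot\log2K\rceil,\qquad\beta=1+15s .
\]
Since $2^{\rho s}\ge2K$, every monotone sequence of $s+1$ numbers in $[1,2K]$ has two consecutive terms within a factor $2^\rho\le2$ of each other.

We build the tree recursively. A call receives a cell, a nonempty $V'\subseteq V$, and $Y'\subseteq Y$. The first call receives $\R^d,V,Y$. We maintain the invariant
\begin{equation}\label{eq:inv}
|x-z|\le\beta|x-y|\quad\text{for all $x$ in the cell, } z\in V',\ y\in(V\setminus V')\cup(Y\setminus Y').
\end{equation}
If $V'$ is a single point, the call is \emph{terminal}. It makes a leaf with that label and list $Y'$, which satisfies the second property by~\eqref{eq:inv}. Otherwise let $D$ be the $\ell_\infty$ diameter of $V'$, let $\sigma=D/(5s)$, and perform two steps.

\paragraph{Step 1: isolate a cube.}
Fix $z\in V'$. For $0\le l\le s$ let $R_l=D+2l\sigma\le2D$ and $u_l=1+\mu\{y\in Y':|y-z|>R_l\}$. Choose $l<s$ with $u_l\le2u_{l+1}$. Use $2d$ cuts to isolate the cube of radius $R_l+\sigma$ around $z$. The $2d$ outer pieces become leaves with label $z$ and list $\{y\in Y':|y-z|>R_l\}$. For $x$ in such a leaf and an unlisted $y\in V'\cup Y'$, we have $|x-y|\ge\sigma$, so $|x-z|\le|x-y|+2D\le\beta|x-y|$. With~\eqref{eq:inv}, this gives the second property for these leaves.

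Inside the cube keep only $Y''=\{y\in Y':|y-z|\le R_{l+1}\}$, and let $\delta=\mu(Y'\setminus Y'')=u_{l+1}-1$. Each outer list has weight $u_l-1\le2\delta+1$. If $x$ is in the cube, $y\in Y'\setminus Y''$, and $z'\in V'$, then $|x-y|\ge\sigma$ and $|x-z'|\le3D=15s\sigma$. So~\eqref{eq:inv} is preserved.

\paragraph{Step 2: split the cube.}
After a translation, some coordinate $i$ has minimum $0$ and maximum $D$ on $V'$. After a reflection, at most half of $V'$ has $i$th coordinate below $D/2$. For $0\le l\le s$ let $\theta_l=2l\sigma<D/2$ and $v_l=\mu\{y\in V'\cup Y'':y_i\le\theta_l\}\in[1,2K]$. Choose $l<s$ with $v_{l+1}\le2^\rho v_l$, and cut at $x_i=\theta_l+\sigma$. The left call receives the points of $V'\cup Y''$ with $y_i\le\theta_{l+1}$, and the right call receives those with $y_i>\theta_l$.

Each call receives a nonempty proper subset of $V'$, and the left one receives at most half of $V'$. A point $y\in V'\cup Y''$ withheld from a call is at distance at least $\sigma$ from its cell, and at distance at most $3D$ from every point of $V'$. By the triangle inequality,~\eqref{eq:inv} is preserved.

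\paragraph{Counting.}
Give a call the potential $\Phi=\mu(V'\cup Y')\,m^\rho$, where $m$ is the number of points in $V'$. The left call has potential at most $v_{l+1}(m/2)^\rho\le v_lm^\rho$. The right call has potential at most $(\mu(V'\cup Y')-\delta-v_l)m^\rho$. The sum of the two is at most $\Phi-\delta$. The first call has $\Phi\le4K$, so
\[
\sum_{\text{nonterminal calls}}\delta\ +\sum_{\text{terminal calls}}\mu(V'\cup Y')\le4K .
\]
There are thus at most $4K$ terminal calls and fewer than $4K$ others. The tree has at most $4K+2d\cdot4K\le12dK$ leaves, and its lists weigh at most $4K+2d(2\cdot4K+4K)\le28dK$ in total. This is the first property, which is trivial if $Y$ is empty. \qed

\subsection{Lower bound}

\begin{theorem}\label{thm:dim-low}
Let $d\ge2$ and $d^{18}\le K\le2^d$, and let $\alpha$ be any function. There is a data set in $\R^d$ on which every $\alpha$-competitive box hierarchy has a level $k\le K$ with
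\[
|P_k|\ge k\cdot2^{\frac1{16}\sqrt{\log K\log d}} .
\]
\end{theorem}

With only $d$ directions available, we hide the later clusters at distance scales that lie between those of the earlier ones. A small level has too few box boundaries to anticipate most of these scales. The proof is in Appendix~\ref{app:dim}.

\section{Conclusion}

Explainability and hierarchy each have a price bounded in terms of $k$, but together they force additional clusters. We determined how many for rules that read few features, for threshold trees in arbitrary dimension, and for threshold trees in a wide range of bounded dimensions.

Several questions remain. Our theorems do not cover the boundary $1/a+1/b=1$. We do not know the right number of leaves when $d$ is much smaller than $\log k$, for instance in the plane. We have not optimized the power of $\log k$ in Theorem~\ref{thm:dim-up}. Finally, our hard instances use light clusters far away from heavy ones, and it would be useful to find natural conditions on the data under which $O(k)$ leaves per level suffice.

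\appendix

\paragraph{Appendix Organization:}
\begin{itemize}
\item Appendix~\ref{app:data} builds the data sets used in all lower bounds.
\item Appendices~\ref{app:feat},~\ref{app:four}, and~\ref{app:dim} prove Theorems~\ref{thm:feat-low},~\ref{thm:four-low}, and~\ref{thm:dim-low}.
\item Appendix~\ref{app:tools} proves the two tools of Section~\ref{sec:feat}.
\end{itemize}

\section{The Data Sets}\label{app:data}

\subsection{Forcing separations}

Let $W\subseteq\{0,\ldots,H\}^d$ be a set of \emph{patterns} that contains $0$, in which every nonzero pattern has a unique largest entry. The \emph{height} of a pattern $w$ is $h(w)=\max_iw_i$. Its \emph{head} is the vector obtained by replacing all entries but the largest by zero, and the head of $0$ is $0$. Assign to each head a \emph{phase} in $\{1,\ldots,t\}$, giving the head $0$ phase $1$. Write $\phi(w)$ for the phase of the head of $w$, and $k_j$ for the number of heads of phase at most $j$.

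For an integer $A\ge1$, put $M=17Ad|W|$ and $B=M^{t+1}$. The data set represents each pattern $w$ by the point $(B^{w_1},\ldots,B^{w_d})$, with multiplicity $M^{t-\phi(w)}B^{p(H-h(w))}$.

\begin{lemma}\label{lem:force}
For each $j\le t$, every partition of cost at most $A\cdot\opt_{k_j}$ separates any two patterns that have different heads and phases at most $j$.
\end{lemma}

\begin{proof}
Put $Z=M^{t-j}B^{pH}$, and use as centers the points that represent the $k_j$ heads of phase at most $j$. A pattern of height $h$ and phase at most $j$ differs from its head by at most $B^{h-1}$ in each coordinate. Its copies cost at most $dM^tB^{pH}/B\le dZ/M$ in total. A pattern of height $h$ and larger phase differs from the head $0$ by at most $B^h$ in each coordinate, so its copies also cost at most $dZ/M$. Therefore $A\cdot\opt_{k_j}\le Ad|W|Z/M=Z/17$.

Now let $w,w'$ have different heads and phases at most $j$, with $h=h(w)\ge h(w')$. Then $w\ne0$, and in the coordinate $i$ with $w_i=h$ we have $w'_i<h$. The two points are at distance at least $B^h/2$, and each has multiplicity at least $Z/B^{ph}$. If they shared a cluster, one of them would be at distance at least $B^h/4$ from its center, and the cost would be at least $Z/16$.
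\end{proof}

The numbers $k_j$ do not depend on $A$. Given $\alpha$, we always take $A\ge\max_j\alpha(k_j)$. For an $\alpha$-competitive hierarchy, let $Q_j$ be the partition of $W$ induced by $P_{k_j}$, and let $Q_0=\{W\}$. We call their parts \emph{cells}. The partitions $Q_j$ are nested, and Lemma~\ref{lem:force} applies to $Q_j$ for $j\ge1$. The map from patterns to points is increasing in each coordinate, so it preserves boxes and explanations.

\subsection{Words}

Given positive integers $n_1,\ldots,n_m$, a \emph{word} is a sequence $s=(s_1,\ldots,s_m)$ of letters $s_j\in\{0,\ldots,n_j\}$. Its pattern has a block of $n_j$ coordinates for each $j$. If $s_j\ne0$, then coordinate $s_j$ of block $j$ equals $j$. All other entries are zero. The height of a word is thus the position of its last nonzero letter, and its head is determined by that position and that letter. We let the phase of a nonzero head be its height, so that $t=H=m$ and
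\[
k_j=1+n_1+\dots+n_j .
\]

\section{Lower Bound for Short Explanations}\label{app:feat}

\begin{claim}\label{clm:product}
On the word data set, suppose that each $P_{k_j}$ with $j<m$ has explanations of length $F_j$, where $F_1+\dots+F_j\le n_{j+1}/2$. Then $|Q_m|\ge n_1n_2\cdots n_m/2^{m-1}$.
\end{claim}

\begin{proof}
For each $j<m$ and each word of height $j$, fix an explanation of it in $P_{k_j}$. Write $s^{(j)}=(s_1,\ldots,s_j,0,\ldots,0)$. Choose nonzero letters $s_1,\ldots,s_m$ in turn, so that the coordinate of $s_{j+1}$ is in none of the explanations of $s^{(1)},\ldots,s^{(j)}$. There are $n_1$ choices for $s_1$ and at least $n_j/2$ for each later $s_j$.

A resulting word $s$ agrees with $s^{(j)}$ on the explanation of $s^{(j)}$, so the two share a cell of $Q_j$. This is trivially true for $j=m$ as well. If two resulting words differ in position $j$, then their prefixes of length $j$ have different heads of phase $j$. By Lemma~\ref{lem:force}, the prefixes, and hence the words, lie in different cells of $Q_j$. They therefore lie in different cells of $Q_m$.
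\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:feat-low}]
For the first part, $1/a+1/b>1$ lets us fix $m$ with $\gamma=1+a^{-1}+\dots+a^{-(m-1)}>b$. Set $n_1=N$ and $n_{j+1}=\lceil2mCk_j^a\rceil$, so that Claim~\ref{clm:product} applies with $F_j=Ck_j^a$. As $N\to\infty$, both $n_j$ and $k_j$ are $\Theta(N^{a^{j-1}})$. Hence $|P_{k_m}|=\Omega(k_m^\gamma)$, which exceeds $Ck_m^b$ for large $N$.

For the second part, take $m=2$, $n_1>4C$, and $n_2\ge\max\{2F(k_1),k_1\}$. Then $|P_{k_2}|\ge n_1n_2/2>2Cn_2\ge Ck_2$.
\end{proof}

\section{Lower Bound for Boxes in Arbitrary Dimension}\label{app:four}

\subsection{From boxes to bids}

Consider an $\alpha$-competitive box hierarchy on the word data set. Each cell is a product $\prod_jA_j$ of sets of letters. If $A_j$ contains two letters then it contains $0$, because each coordinate of block $j$ vanishes for at least one of the two. Call a cell \emph{$e$-open} if it contains a word of height exactly $e$ and, for every $j>e$, the set $A_j$ omits at most $en_j/j$ letters.

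\begin{claim}\label{clm:open}
Let $e<m$, and let $C=\prod_jA_j$ be an $e$-open cell of one of $Q_0,\ldots,Q_{e+1}$. For some $h\in\{e+1,\ldots,m\}$, the cell $C$ contains at least $n_h/h$ cells of $Q_{e+1}$ that are $h$-open.
\end{claim}

\begin{proof}
For $x\in C$, let $\prod_jA_j(x)\subseteq C$ be its cell in $Q_{e+1}$. Call a position $h>e$ \emph{active} if some $x\in C$ of height less than $h$ has $|A_h\setminus A_h(x)|\ge n_h/h$.

Position $e+1$ is active. Indeed, take $x\in C$ of height $e$. Lemma~\ref{lem:force} separates $x$ from all words of height $e+1$, so $A_{e+1}(x)=\{0\}$. On the other hand, $A_{e+1}$ has at least $n_{e+1}/(e+1)$ nonzero letters.

Let $h$ be the largest active position, and let $x$ witness this. For $s\in A_h\setminus A_h(x)$, let $x^s\in C$ be $x$ with letter $s$ in position $h$. Since $s\ne0$, this word has height $h$. The words $x^s$ lie in different cells of $Q_{e+1}$, since a cell containing two of them would contain $x$, contrary to $s\notin A_h(x)$. No position $j>h$ is active, so $A_j(x^s)$ omits at most $en_j/j+n_j/j\le hn_j/j$ letters. These cells are therefore $h$-open.
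\end{proof}

\begin{claim}\label{clm:bids}
There are integers $0=e_0<e_1<\dots<e_r=m$ such that
\[
\prod_{i=1}^q\frac{n_{e_i}}{e_i^2(e_i+1)}\le|Q_{e_{q-1}+1}|\qquad\text{for }1\le q\le r .
\]
\end{claim}

\begin{proof}
We construct nonempty families $\mathcal F_q$ of $e_q$-open cells, with $\mathcal F_0=Q_0$ and $\mathcal F_q\subseteq Q_{e_{q-1}+1}$. If $e_q<m$, apply Claim~\ref{clm:open} to every member of $\mathcal F_q$. Since $\sum_{h\ge1}\frac1{h(h+1)}=1$, some value $h$ is returned for at least a $\frac1{h(h+1)}$ fraction of them. Let $e_{q+1}=h$, and let $\mathcal F_{q+1}$ consist of the $h$-open cells found inside those members. The members are disjoint, so $|\mathcal F_{q+1}|\ge|\mathcal F_q|\,n_h/(h^2(h+1))$.
\end{proof}

\subsection{Bidding near the optimal ratio}

The next lemma sharpens the classical lower bound of four for online bidding~\cite{CKNY}. Its last step is a discrete form of Kneser's oscillation criterion.

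\begin{lemma}\label{lem:bid}
Let $g(e)=e+O(\log2e)$, and let $\psi(e)\le(4-c/\log^2e)\,e$ for all large $e$, where $c>1$. Only finitely many integer sequences $0=e_0<e_1<\dots<e_r$ satisfy
\[
\sum_{i=1}^qg(e_i)\le\psi(e_{q-1}+1)\qquad\text{for }1\le q\le r .
\]
\end{lemma}

\begin{proof}
Each such sequence has finitely many extensions by one term. If there are infinitely many, K\"onig's lemma gives an infinite sequence satisfying all the inequalities. Put $g_q=g(e_q)\to\infty$ and $S_q=g_1+\dots+g_q$, and fix $c'\in(1,c)$. For large $q$ we have $e_q+1=g_q+O(\log g_q)$ and $g_q<S_q$, so
\[
S_{q+1}\le\Big(4-\frac{c'}{\log^2g_q}\Big)g_q\le(4-\gamma_q)(S_q-S_{q-1}),\qquad\text{where }\gamma_q=\frac{c'}{\log^2S_q}.
\]
For large $q$ the ratios $r_q=S_q/S_{q-1}>1$ thus satisfy $r_{q+1}\le(4-\gamma_q)(1-1/r_q)<r_q$. They decrease to a limit $r_\infty$ with $r_\infty\le4(1-1/r_\infty)$, which forces $r_\infty=2$. Hence $\log S_q=(1+o(1))q$ and $\gamma_q=(c'+o(1))/q^2$. Writing $r_q=2+u_q$, with $u_q>0$ and $u_q\to0$, we get
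\[
u_q-u_{q+1}\ge\frac{u_q^2}{2+u_q}+\frac{\gamma_q}2 .
\]
Summing the second term on the right gives $u_q=\Omega(1/q)$. By the AM--GM inequality, the right side is also at least $(\sqrt{c'}-o(1))u_q/q$. So $u_q=O(q^{-c''})$ for some $c''>1$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:four-low}}

Take $n_j=2^{j-1}$, so that $k_j=2^j$. Apply Lemma~\ref{lem:bid} with $g(e)=e-1-\log(e^2(e+1))$ and $\psi(e)=\log L(2^e)$, and choose $m$ larger than every term of the finitely many sequences. If the word data set had an $\alpha$-competitive box hierarchy with $|P_k|\le L(k)$, then taking logarithms in Claim~\ref{clm:bids} would give such a sequence ending in $m$. \qed

\subsection{Extensions}\label{app:ext}

\paragraph{Comparing with the best tree.}
Consider the tree with $k_j$ leaves that scans blocks $j,j-1,\ldots,1$ and stops at the first nonzero entry of the pattern. Label its leaves with the corresponding heads. It sends each word of height at most $j$ to its own head, and each word of height $h>j$ to a center within $B^h$ in every coordinate. So it meets the upper bound in the proof of Lemma~\ref{lem:force}, and Theorem~\ref{thm:four-low} holds with the cost of the best $k$-leaf tree in place of $\opt_k$.

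\paragraph{Classification.}
Let the cost of a partition be its training error when each cluster predicts its majority label. Refinement does not increase this cost, so Theorem~\ref{thm:four-up} still holds. For the lower bound, label each word by the parity of its height. The tree just described errs only on words of height greater than $j$, and multiplicities drop by a factor greater than $A|W|$ from each height to the next. A partition within a factor $A$ of that tree must therefore classify all words of height at most $j$ correctly. In particular, it separates height $j-1$ from height $j$. This is the only use of Lemma~\ref{lem:force} in Claim~\ref{clm:open}, so Theorem~\ref{thm:four-low} holds for classification trees as well.

\paragraph{Small instances.}
Suppose $L(k)=Ck^{4-\epsilon}$. Choose $m=m(\epsilon)$ from Lemma~\ref{lem:bid} with $g(e)=e$ and $\psi(e)=(4-\epsilon)e+1$, and take $n_j=N^j$. For large $N$, logarithms to base $N$ in Claim~\ref{clm:bids} give the same contradiction. With $A=d|W|$, the size $n$ and all coordinates are at most $A^{O(m^2)}=N^{O_\epsilon(1)}$. Some level thus loses a factor $A=n^{\Omega_\epsilon(1)}$.

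\section{Lower Bound for Boxes in Dimension $d$}\label{app:dim}

\subsection{The data set}

Let $t=\lfloor\sqrt{\log_dK-2}\rfloor$. The hypotheses of Theorem~\ref{thm:dim-low} give $t\ge4$, $t^2\le d$, and $t\ge\frac12\sqrt{\log_dK}$. Put $R=d^t$, $m=R^t$, and $\Delta_j=R^{t-j}$.

Represent each point $x$ of the grid $\{0,\ldots,m\}^d$ by the pattern whose $i$th entry is $dx_i+i$ if $x_i>0$, and zero otherwise. The nonzero entries of a pattern are distinct, and its head determines $\mathrm{top}(x)=\max_ix_i$. Let the phase be the least $j\ge1$ such that $\Delta_j$ divides $\mathrm{top}(x)$. Then $k_j=1+dR^j\le2dR^j\le K$. In an $\alpha$-competitive box hierarchy, each cell is a product of integer intervals of the grid, which we call its \emph{sides}. By Lemma~\ref{lem:force},
\begin{equation}\label{eq:tops}
Q_j\text{ separates any two grid points whose tops are different multiples of }\Delta_j .
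\end{equation}
Put $\Lambda=d^{t/2-1}/4$. Then $\Lambda\ge d^{t/8}\ge2^{\frac1{16}\sqrt{\log K\log d}}$ and $\Lambda\le R/(8td^2)$. Suppose for contradiction that $|Q_j|<\Lambda k_j$ for all $1\le j\le t$.

\subsection{The cells at a typical scale}

Call $e\in\{1,\ldots,m\}$ \emph{typical} if $e\ge2\Delta_1$ and, for each $1\le j<t$, no side of a cell of $Q_j$ has its left endpoint in $(e-2\Delta_{j+1},e]$. The cells of $Q_j$ have at most $2d^2\Lambda R^j$ left endpoints, and each rules out at most $2\Delta_{j+1}$ values. So at most
\[
\frac{2m}R+(t-1)\frac{4d^2\Lambda m}R\le\frac{4td^2\Lambda m}R\le\frac m2
\]
values are not typical.

\begin{claim}\label{clm:typical}
If $e$ is typical, the grid points with top $e$ meet at least $d^{t/2}$ cells of $Q_t$.
\end{claim}

\begin{proof}
Let $a_j=\Delta_j(\lfloor e/\Delta_j\rfloor-1)$. Then $0\le a_1\le\dots\le a_t$ and $e-2\Delta_j<a_j<a_j+\Delta_j\le e$. Put $q=\lfloor(d-1)/t\rfloor$, so that $q+1\ge d/t\ge\sqrt d$. We show by induction on $j$ that there are $(q+1)^j$ points in different cells of $Q_j$, each with at least $d-jq$ coordinates equal to $e$ and all others at most $a_j$. The case $j=t$ proves the claim. For $j=0$, take $(e,\ldots,e)$.

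Let $x$ be one of the points for $j-1$, and let $I=\{i:x_i=e\}$, so that $|I|>q$. For $J\subseteq I$, let $x^J$ be $x$ with the coordinates in $J$ lowered to $a_j$. All the points $x^J$ lie in the cell of $x$ in $Q_{j-1}$. This is trivial for $j=1$, and it holds for $j>1$ because $e$ is typical.

The point $x^I$ has top $a_j$. It shares its cell in $Q_j$ with no other $x^J$. Otherwise that cell would also contain $x^I$ with one coordinate raised to $a_j+\Delta_j$, contrary to~\eqref{eq:tops}. So for each $J\ne I$ there is a coordinate $i(J)\in I$ in which the side of the $Q_j$-cell of $x^J$ excludes $a_j$.

Define $J_0=\emptyset$ and $J_{l+1}=J_l\cup\{i(J_l)\}$ for $0\le l<q$. These sets have size at most $q<|I|$. For $l<l'$, the point $x^{J_{l'}}$ has value $a_j$ in coordinate $i(J_l)$, so it lies outside the cell of $x^{J_l}$. This gives $q+1$ points of the required form in different cells of $Q_j$. Points obtained from different $x$ are already separated by $Q_{j-1}$.
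\end{proof}

\subsection{Proof of Theorem~\ref{thm:dim-low}}

Since $\Delta_t=1$, property~\eqref{eq:tops} says that points with different tops lie in different cells of $Q_t$. Summing Claim~\ref{clm:typical} over the typical values gives $|Q_t|\ge\frac m2d^{t/2}=2dm\Lambda\ge\Lambda k_t$, a contradiction. \qed

\section{Feature Selection and Common Hubs}\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
This is a standard importance sampling argument; compare~\cite{BDM,HNSVW}. Let $U$ be $K$ reference centers, and let $c(x)$ be the one nearest to $x$. We may assume $|U|\ge2$. Put $s_i=\max_{u\ne u'\in U}|u_i-u'_i|^p/\|u-u'\|_p^p$.

Take a basis $v^1,\ldots,v^r$ of the span of $U$ that is orthonormal if $p=2$, and an Auerbach basis if $p=1$. The latter consists of unit vectors in terms of which every $v$ in the span has coefficients of absolute value at most $\|v\|_1$. In both cases $|v_i|^p\le\|v\|_p^p\sum_l|v^l_i|^p$ on the span, so $\sum_is_i\le r\le K$.

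Keep feature $i$ independently with probability $\pi_i=\min\{1,32s_i\ln K\}$, and define the seminorm $\|v\|_*=(\sum_{i\text{ kept}}|v_i|^p/\pi_i)^{1/p}$. By a Chernoff bound, each pair of centers satisfies $\|u-u'\|_*^p\ge\frac12\|u-u'\|_p^p$ except with probability $K^{-4}$. By Markov's inequality, each of the following holds with probability at least $3/4$: at most $128K\ln K$ features are kept, and $\sum_x\|x-c(x)\|_*^p\le4\sum_x\|x-c(x)\|_p^p$. All these events hold together with probability at least $3/8$.

Let $f(x)$ be the center nearest to $x$ in $\|\cdot\|_*$, with ties broken in a fixed order. It depends only on the kept features, and $\|c(x)-f(x)\|_*\le2\|x-c(x)\|_*$. Hence $\|x-f(x)\|_p\le\|x-c(x)\|_p+4\|x-c(x)\|_*$. Taking $p$th powers and summing proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hub}]
We use the construction of Thorup and Zwick~\cite{TZ}, with their query procedure applied to a set instead of a pair. Let $A_0=V$. For $1\le l<t$, let $A_l$ keep each point of $A_{l-1}$ independently with probability $N^{-1/t}$, and let $A_t=\emptyset$. With $\dist(v,\emptyset)=\infty$, set
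\[
B(v)=\bigcup_{l<t}\{u\in A_l:\dist(v,u)<\dist(v,A_{l+1})\}.
\]
For $l<t-1$, the $l$th set has more than $m$ members only if the $m$ points of $A_l$ nearest to $v$ are all missing from $A_{l+1}$. For $m=\lceil N^{1/t}\ln(4Nt)\rceil$, this has probability at most $1/(4Nt)$. The last set is $A_{t-1}$, whose expected size is $N^{1/t}$. So all lists have the stated size with probability at least $1/2$.

Given $S$, start from any $u_0\in S$. Suppose $u_l\in A_l$ and $\dist(u_l,S)\le l\cdot\diam(S)$. If $u_l\notin B(v)$ for some $v\in S$, then some $u_{l+1}\in A_{l+1}$ has $\dist(v,u_{l+1})\le\dist(v,u_l)\le(l+1)\diam(S)$, and we continue from $u_{l+1}$. Every list contains $A_{t-1}$, so we reach a common hub by step $t-1$.
\end{proof}

\end{document}
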